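\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumerate,parskip,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\push}{\mathsf{push}}
\newcommand{\pop}{\mathsf{pop}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}

\title{Tomography of quantum states with nested bounded extent:\\ learning one-stack sources in quasipolynomial time}
\author{Claude}
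\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A device that emits qubits using a small quantum memory produces a matrix product state, and such states can be learned efficiently. We show that learning remains possible when the device also has an unbounded quantum \emph{stack}, which it may push and pop in superposition. Suppose that the device has $O(\log n)$ control qubits, runs for $\poly(n)$ steps, and finishes with an empty stack and a pure $n$-qubit output. Given copies of the output, with the qubits in order of emission, we learn a circuit that prepares it to inverse-polynomial error in time $n^{O(\log^2 n)}$. The algorithm is agnostic and needs no gap or conditioning assumption. These states can have overlap $2^{-\Omega(\sqrt n)}$ with all stabilizer states and all tree tensor networks of polynomial bond dimension. With two stacks there is no quasipolynomial-time algorithm, assuming subexponentially secure pseudorandom states.

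The result follows from a general closure theorem. Arunachalam and Dutt showed that agnostic learnability survives one layer of superposition of bounded extent. We show that it survives alternating layers of such superpositions and of tensor products, provided that the factors lie on sets from a known family of polynomial size. Starting from a polynomial-time weak learner, the cost is polynomial at constant depth and quasipolynomial at polylogarithmic depth. It is also quasipolynomial for polynomial-size sum--product circuits of any depth whose weights and partial computations are polynomially bounded. In particular, the uniform superposition over the length-$n$ words of any unambiguous context-free language can be learned in quasipolynomial time.
\end{abstract}

\tableofcontents

\section{Introduction}

\textbf{\emph{Quantum inspiration.}} Matrix product states (MPS) are the states that can be emitted one qubit at a time by a device with a small memory~\cite{SSV05}. They can be learned in polynomial time~\cite{CPF10}, even agnostically~\cite{BBK25}. These algorithms, and their extensions to tree tensor networks, follow one fixed system of cuts across which the state has low rank. A stack removes this feature. It can create a linear amount of entanglement across a cut, and if it is operated in superposition then the output is a sum of exponentially many networks on \emph{different} trees. Nested structure of this kind occurs in highly entangled spin chains~\cite{MS16,ZAK17}, and pushdown automata have been proposed as a way to generate their ground states~\cite{Gop23}.

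Arunachalam and Dutt~\cite{AD26} recently gave a general way to enlarge a learnable class. From a weak agnostic learner for $\C$, they obtain tomography of all states $\sum_i c_i\ket{\phi_i}$ with $\ket{\phi_i}\in\C$ and small \emph{extent} $\sum_i|c_i|$. They compare this to gaining one layer of circuit depth, and ask whether the idea goes further. Repeating the step gives nothing new, because a sum of sums is a sum. Alternating it with tensor products does give something new, because the extent of a product can be exponential in the number of factors. This leads to our question:
\begin{quote}\centering
\emph{Does agnostic learnability survive repeated superpositions and tensor products?}
\end{quote}

\textbf{\emph{Classical inspiration.}} Adding a stack to a finite automaton takes us from regular to context-free languages, and this step is a well-known obstacle in learning theory. Regular languages can be learned from membership and equivalence queries~\cite{Ang87}. The same problem for context-free grammars is cryptographically hard~\cite{AK95}, and the standard way around this is to give the learner the shapes of the parse trees~\cite{Sak90}. From random samples alone, even probabilistic automata are as hard to learn as noisy parities~\cite{KMR94}. Our learner receives only copies of a superposition over words. It sees no parse trees and makes no queries.

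\subsection{Main results}

Fix a known family $\Sc$ of $m$ nonempty subsets of $[n]$, called \emph{scopes}, with $[n]\in\Sc$ and $n\ge2$. Typical choices are all intervals of a line or all rectangles of a grid.

\begin{tcolorbox}
\begin{definition}[Model family]\label{def:model}
A model family gives each $S\in\Sc$ a possibly empty class $\C_S$ of pure states on $S$, together with a weak learner. Given $\tau$ and copies of a \emph{pure} state that has fidelity at least $\tau$ with some member of $\C_S$, the learner outputs, with probability at least $2/3$, a circuit preparing a state of fidelity at least $1/W(\tau)$ with the input. It uses at most $W(\tau)$ copies and time. The function $W$ may depend on $n$.
\end{definition}
\end{tcolorbox}

The model classes of~\cite{AD26} satisfy this definition. For single-qubit states, $W=O(1)$. For stabilizer states, $W$ is quasipolynomial by~\cite{CGYZ25} and polynomial by~\cite{AD25,ADGG26}.

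\begin{definition}[Nested extent]\label{def:hier}
Let $\xi\ge1$ and $\Hc_0(S)=\C_S$. For $\ell\geq1$, let $\mathcal P_\ell(S)$ consist of all products $v_1\otimes\cdots\otimes v_k$ with $1\le k\le4$ and $v_i\in\Hc_{\ell-1}(S_i)$, where $S_1,\dots,S_k\in\Sc$ partition $S$. Let
\[
\Hc_\ell(S)=\Big\{v=\sum_j c_jy_j \;:\; y_j\in\mathcal P_\ell(S),\ \sum_j|c_j|\le\xi,\ \norm v\le1\Big\}.
\]
\end{definition}

Different terms of a sum may use different partitions, and the learner is not told which. The states considered in~\cite{AD26} lie in $\Hc_1([n])$.

We say that an algorithm \emph{agnostically learns} a set $\K$ of vectors if it does the following. Given $\eps\in(0,1)$ and copies of an arbitrary mixed state $\rho$, it outputs a circuit $U$ with ancillas such that, with probability at least $2/3$, the vector $u=(\id\otimes\bra0)U\ket0$ satisfies
\[
\braket{u|\rho|u}\ \ge\ \sup_{v\in\K}\braket{v|\rho|v}-\eps .
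\]
If $\rho$ is a pure state in $\K$, then running $U$ and discarding the ancillas prepares $\rho$ with fidelity at least $1-\eps$. Agnostic learning therefore includes tomography. The hypothesis need not lie in $\K$, and our time bounds also count copies.

\begin{theorem}[Closure]\label{thm:main}
For every model family, $\xi\ge1$ and $\Delta\ge1$, the set $\Hc_\Delta([n])$ can be agnostically learned in time
\[
\poly(n,W(\tau))\cdot(m/\eps)^{O(\Delta)}\cdot(2\xi)^{O(\Delta^2)},\qquad\text{where }\ \tau=\frac{\eps^2}{256\,(12\xi)^{2\Delta}} .
\]
\end{theorem}

Exponential dependence on $\Delta$ is necessary in this generality (Proposition~\ref{prop:lower}). For states computed by small circuits, however, the depth does not matter. Call a circuit of sums and tensor products \emph{$M$-bounded} if its size, its total weight and the norms of its partial computations are at most $M$, and its output has norm at least $1/M$. Definition~\ref{def:circuit} makes this precise.

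\begin{theorem}[Arbitrary depth]\label{thm:circuits}
For every model family, the states computed by $M$-bounded circuits with scopes in $\Sc$ can be agnostically learned in time
\[
\poly(W(\tau))\cdot(m/\eps)^{O(\log n)}\cdot(2M)^{O(\log^2n)},\qquad\text{where }\ \tau=\eps^2(2M)^{-O(\log n)} .
\]
\end{theorem}

In our two applications, boundedness holds automatically. A \emph{one-stack source of size $s$} has a control register of dimension at most $s$ and a quantum stack over at most $s$ symbols. It runs for at most $s$ steps and emits the qubits $1,\dots,n$ in order. It must finish with an empty stack and a fixed control state, possibly after postselection on an event of probability at least $1/s$ (Definition~\ref{def:stack}). Its operations are unknown and may change at every step.

\begin{theorem}[One stack]\label{thm:stack}
The states emitted by one-stack sources of size $s$ can be agnostically learned in time $s^{O(\log^2s)}\eps^{-O(\log s)}$.
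\end{theorem}

A weighted context-free grammar gives each word $x\in\{0,1\}^n$ an amplitude: the sum, over the parse trees of $x$, of the product of the rule weights. If the resulting vector is nonzero, we call its normalization the \emph{state of the grammar}.

\begin{theorem}[Grammars]\label{thm:cfg}
Consider weighted grammars in Chomsky normal form with at most $s$ rules, such that either $(a)$ all weights are nonnegative, or $(b)$ the weights are complex and each word has at most one parse tree. Their $n$-qubit states can be agnostically learned in time $(ns)^{O(\log^2n)}\eps^{-O(\log n)}$. The weight of a rule may depend on the positions where it is applied.
\end{theorem}

Two further results put Theorem~\ref{thm:stack} in context. One-stack states can have extent $2^{\Omega(\sqrt n)}$ with respect to stabilizer states and polynomial-bond tree tensor networks together, even approximately (Proposition~\ref{prop:sep}). And a second stack rules out quasipolynomial-time learning, if subexponentially secure pseudorandom states exist (Proposition~\ref{prop:lower}).

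\paragraph{Prior work.} The closest work is~\cite{AD26}, which builds on~\cite{AD25,ADGO25} and treats one layer of superposition for pure inputs. We take the ridge projector and the energy-increment argument from there. The idea of compressing a subsystem to the directions that its marginal can see comes from MPS learning~\cite{CPF10,BBK25}. Tensor networks can be learned agnostically on a known tree or graph~\cite{CMS26,CC26}. An unknown tree can be recovered when the input is exactly a tree tensor network and satisfies a gap condition~\cite{Coh26}. By Proposition~\ref{prop:sep}, applying~\cite{AD26} to MPS, tree tensor networks or stabilizer states cannot give Theorem~\ref{thm:stack}, even with an agnostic learner for unknown trees. We know of no earlier subexponential-time tomography algorithm for one-stack sources.

States built from sums and tensor products were introduced by Aaronson~\cite{Aar04}. Quantum grammars and pushdown automata were introduced by Moore and Crutchfield~\cite{MC00}. Our depth reduction is the classical one~\cite{Hya79,VSBR83,RY08}, to which we add only control of norms. Depth reduction was used in a similar spirit to sample from a \emph{known} context-free language in quasipolynomial time~\cite{GJK97}.

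\subsection{Technical overview}

\paragraph{High-level idea.} We cannot hope to recover the intermediate vectors of a nested decomposition, because the input does not determine them. Instead we approximate \emph{all} vectors of $\Hc_\ell(S)$ at once in the seminorm $\norm v_\rho=\braket{v|\rho|v}^{1/2}$. A short list of preparable vectors that achieves this is called a \emph{dictionary}. The algorithm is a recursion that alternates between two stages.

\paragraph{\emph{Stage 1: Structure learning.}} A weak learner for $\mathcal P_\ell(S)$ is boosted into a dictionary for $\mathcal P_\ell(S)$. The approximation is given by a linear contraction. Hence the same dictionary works for $\Hc_\ell(S)$, with $\xi$ times the error and no increase in norm.

\paragraph{\emph{Stage 2: Parameter learning.}} To build that weak learner, we compute dictionaries for the marginals of its input at level $\ell-1$. We form their tensor products over all partitions, and then find the best linear combination of these products.

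\paragraph{\emph{Why does this iterate?}} Three losses must be avoided, and each would be fatal at logarithmic depth.
\begin{enumerate}
\item \emph{Norms.} Suppose that we compressed each marginal once and substituted the compressed factors into the decomposition. Terms with different partitions that were orthogonal could become parallel. The norm of a sum could then grow, and the growth would multiply across tensor factors. We therefore recompute the lower dictionaries for every residual state of the boosting loop.
\item \emph{List lengths.} Returning the best single product would give a fidelity that is inverse polynomial in the lengths of the lower dictionaries. The lengths would then be raised to a power at each level. The best linear combination loses only a constant factor, however long those lists are.
\item \emph{Costs.} Each reduction must be \emph{linear} in the cost of the level below. This holds once copies, hypothesis size and time are counted separately.
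\end{enumerate}
Marginals are mixed, so we also show that any weak learner for pure inputs yields one for mixed inputs.

\paragraph{\emph{From stacks to shallow decompositions.}} Depth reduction writes a circuit in terms of its gates and its \emph{contexts}, which are subcircuits with one hole. For a one-stack source, a gate is a piece of the evolution of the source. A context is such a piece with a time interval skipped. Both are matrix elements of contractions and so have norm at most one. This is why Theorem~\ref{thm:stack} needs no assumption on interference.

\subsection{Discussion and open questions}
\begin{enumerate}
\item \emph{Polynomial time.} We do not know whether one-stack sources can be learned in polynomial time, or whether $\Delta^2$ can be replaced by $\Delta$ in Theorem~\ref{thm:main}.
\item \emph{Unknown scopes.} We need a family that contains the scopes. Can the bounded tree states of~\cite{Aar04} be learned in quasipolynomial time without one?
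\item \emph{Unbounded cancellation.} Theorem~\ref{thm:cfg} does not cover ambiguous grammars with arbitrary complex weights. Nor does it cover the \emph{uniform} superposition over the language of an ambiguous grammar.
\item \emph{Proper learning.} Can the hypothesis itself be a one-stack source?
\end{enumerate}

\section{Preliminaries}

For $\rho\succeq0$ with $\Tr\rho\le1$, the function $\norm v_\rho=\braket{v|\rho|v}^{1/2}$ is a seminorm with $\norm v_\rho\le\norm v$. Suppose that $x$ lives on $S$, that $y$ lives on the other qubits, and that $\norm y\le1$. Then $xx^\dagger\otimes yy^\dagger\preceq xx^\dagger\otimes\id$, so
\begin{equation}\label{eq:marg}
\norm{x\otimes y}_\rho\le\norm x_{\rho_S},
\end{equation}
where $\rho_S$ is the marginal on $S$.

\subsection{Block-encodings}

We allow arbitrary one- and two-qubit gates and count arithmetic operations at unit cost. The \emph{size} of a quantum circuit is its number of gates plus its number of qubits. A circuit $U$ \emph{encodes} the operator $(\id\otimes\bra0)U(\id\otimes\ket0)$ and \emph{describes} the vector $(\id\otimes\bra0)U\ket0$. Described vectors have norm at most one and need not be normalized. We always work with the vector that a circuit actually describes, so preparation errors do not accumulate.

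\begin{fact}\label{fact:circ}
Suppose that the given circuits have size at most $G$.
\begin{enumerate}[$(i)$]
\item A product or tensor product of $k$ encoded operators can be encoded exactly in size $\poly(k)G$. So can a linear combination with $\sum_i|c_i|\le1$.
\item If $u$ is described, then $\id-uu^\dagger$ can be encoded exactly in size $O(G)$.
\item If $u$ is described, then $\norm u^2$ and $\norm u_\rho^2$ can be estimated to within $\zeta$, with failure probability $\delta$, by $O(\zeta^{-2}\log(1/\delta))$ runs of a circuit of size $O(G)$. Each run uses at most one copy of $\rho$.
\end{enumerate}
\end{fact}
\begin{proof}
Item $(i)$ is standard~\cite{GSLW19}. For $(ii)$, let $U$ describe $u$. Encode $\id-\ket0\!\bra0$ with a flag qubit and conjugate by $U$. For $(iii)$, $\norm u^2$ is the probability that the ancillas of $U\ket0$ are zero, and $\norm u_\rho^2$ is the probability of the all-zero outcome on $U^\dagger(\rho\otimes\ket0\!\bra0)U$.
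\end{proof}

\begin{fact}[Fixed-point amplification~\cite{YLC14}]\label{fact:amp}
Given $a,\gamma\in(0,1)$ and a circuit of size $G$ describing $y$, one can construct a circuit of size $O(Ga^{-1}\log(2/\gamma))$ with the following property. If $\norm y\ge a$, it describes $zy/\norm y$ for a scalar $z$ with $|z|\ge1-\gamma$.
\end{fact}

\subsection{Tools for mixed states}

The first tool is phase estimation of $e^{-i\rho}$ on a copy of $\rho$, accepting when the estimated eigenvalue exceeds $3\tau/8$. The controlled evolution is simulated from further copies of $\rho$.

\begin{fact}[Eigenvalue filtering~\cite{LMR14,KLL17}]\label{fact:filter}
Let $\rho=\sum_i\lambda_ie_ie_i^\dagger$ be the spectral decomposition of an $n$-qubit state. With $\poly(n,1/\tau,1/\zeta)$ copies and time, one can simulate to trace distance $\zeta$ an experiment that outputs $\sigma/\Tr\sigma$ with probability $\Tr\sigma$ and otherwise reports failure. Here $\sigma=\sum_ia_i\lambda_ie_ie_i^\dagger$ with $a_i\in[0,1]$, where $a_i=1$ if $\lambda_i\ge\tau/2$ and $a_i=0$ if $\lambda_i<\tau/4$.
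\end{fact}

\begin{fact}[Random purification~\cite{TWZ25,PSTW25}]\label{fact:purify}
There is a channel that maps $\sigma^{\otimes N}$, for every $n$-qubit state $\sigma$ of rank at most $r$, to $\mathbb E\,(\ket\chi\!\bra\chi)^{\otimes N}$. Here $\chi$ is a uniformly random purification of $\sigma$ with an $r$-dimensional purifying register. The channel can be implemented to diamond distance $\zeta$ in time $\poly(n,N,\log(1/\zeta))$.
\end{fact}

\section{Algorithmic decomposition theorem}

In this section $\K$ is a set of vectors of norm at most one. An algorithm has \emph{cost $(N,G,T)$} if, on every input, it uses at most $N$ copies, outputs circuits of size at most $G$ each, and takes time at most $T$. We take $N\ge1$.

\subsection{Dictionaries}

We view a list $\Phi=(u_1,\dots,u_D)$ of described vectors as a matrix with these columns, and put
\[
Q_\Phi=(\id+\Phi\Phi^\dagger)^{-1},\qquad \E(\Phi)=\{\Phi\beta:\norm{\Phi\beta}^2+\norm\beta^2\le1\}.
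\]
The operator $\id-Q_\Phi$ is the ridge projector of~\cite{AD26} with regularization parameter one.

\begin{definition}
The list $\Phi$ is an \emph{$\eps$-dictionary} for $\K$ with respect to $\rho$ if $\norm{Q_\Phi v}_\rho\le\eps$ for all $v\in\K$. An \emph{$(\alpha,\theta)$-finder} for $\K$ takes copies of a mixed state $\rho$ and outputs a described vector $u$. If some $v\in\K$ has $\norm v_\rho\ge\alpha$, then $\norm u_\rho\ge\theta$ with probability at least $2/3$.
\end{definition}

For a pure input $\psi$, a dictionary splits $\psi$ into a combination of the $u_i$ and a residual $Q_\Phi\psi$ whose overlap with every member of $\K$ is at most $\eps$. The version for mixed inputs also respects tensor products.

\begin{claim}\label{claim:prod}
Let $S_1,\dots,S_k$ partition the qubits of $\rho$. Let $\Phi_i$ be an $\eps$-dictionary for $\K_i$ with respect to $\rho_{S_i}$, and let $v_i\in\K_i$. Then some $y\in\E(\Phi_1\otimes\cdots\otimes\Phi_k)$ satisfies $\norm{v_1\otimes\cdots\otimes v_k-y}_\rho\le k\eps$.
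\end{claim}
\begin{proof}
Write $A_i=\Phi_i\Phi_i^\dagger$ and $Q_i=Q_{\Phi_i}$. Put $\beta_i=\Phi_i^\dagger Q_iv_i$ and $y_i=\Phi_i\beta_i=v_i-Q_iv_i$. Then
\[
\norm{y_i}^2+\norm{\beta_i}^2=v_i^\dagger(A_i^2+A_i)(\id+A_i)^{-2}v_i=v_i^\dagger A_i(\id+A_i)^{-1}v_i\le1 .
\]
Hence $\prod_i\norm{y_i}^2+\prod_i\norm{\beta_i}^2\le1$, and $y=\bigotimes_iy_i$ lies in the stated set. Now replace the $v_i$ by the $y_i$ one at a time. The $i$th difference is $Q_iv_i$ tensored with a vector of norm at most one. By Eq.~\eqref{eq:marg}, its seminorm is at most $\eps$.
\end{proof}

\subsection{Structure learning}

The accuracy in the next lemma depends only on $\alpha$. A small $\theta$ affects only the length of the list and the cost.

\begin{lemma}\label{lem:boost}
Let $\alpha,\theta\in(0,1]$, and suppose that $\K$ has an $(\alpha,\theta)$-finder of cost $(N,G,T)$. Then one can compute, with probability at least $1-\delta$, a $2\alpha$-dictionary for $\K$ with respect to the input $\rho$. Its length is at most $D=\lceil8/(\alpha\theta)^2\rceil$. The cost is $(pN,\,G,\,p(T+NG))$, where $p=\poly(D,\log(1/\delta))$.
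\end{lemma}
\begin{proof}
Let $\kappa=\alpha\theta$. We start with the empty list and try to add one vector in each round.

\emph{Residual state preparation.} Let $\Phi$ be the current list, padded with zero vectors to length $D$, and write $Q=Q_\Phi$. Put $R=\frac1D\sum_j(\id-u_ju_j^\dagger)$. Then $0\preceq R\preceq\id$ and $\id+\Phi\Phi^\dagger=(D+1)\id-DR$, so
\[
Q=\sum_{k\ge0}\frac1{D+1}\Big(\frac D{D+1}\Big)^kR^k .
\]
This is a convex combination. Its first $O(D\log(5/\kappa))$ terms give a Hermitian $\widetilde Q$ with $\norm{Q-\widetilde Q}\le\kappa/5$. By Fact~\ref{fact:circ}, $\widetilde Q$ is encoded exactly in size $\poly(D)G$. Let $\sigma=\widetilde Q\rho\widetilde Q$. Applying the encoding to $\rho$ and measuring its ancillas produces $\bar\sigma=\sigma/\Tr\sigma$ with probability $\Tr\sigma$.

\emph{One round.} Let $L=\Theta(\log(D/\delta))$. Make $O(LN/\alpha^2)$ attempts to prepare $\bar\sigma$, and stop if fewer than $LN$ succeed. Otherwise run the finder $L$ times on $\bar\sigma$. For each output $u$, estimate $\norm{\widetilde Qu}_\rho^2$ to within $\kappa^2/4$. If some estimate is at least $3\kappa^2/4$, append one such $u$ to the list. Otherwise stop. We also stop if the list reaches length $D$.

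\emph{Correctness.} Suppose that some $v\in\K$ has $\norm{Qv}_\rho>2\alpha$. Then $\norm v_\sigma=\norm{\widetilde Qv}_\rho\ge\alpha$. This gives both $\Tr\sigma\ge\alpha^2$ and $\norm v_{\bar\sigma}\ge\alpha$. Except with probability $\delta/(2D)$, we obtain enough copies and some run returns $u$ with $\norm u_{\bar\sigma}\ge\theta$. For this $u$ we have $\norm{\widetilde Qu}_\rho\ge\kappa$. We also make all the estimates of a round correct except with probability $\delta/(2D)$. Outside these failure events, whose total probability is at most $\delta$, a round appends a vector whenever the list is not yet a $2\alpha$-dictionary.

\emph{Number of rounds.} An appended vector satisfies $\norm{Qu}_\rho\ge\kappa/\sqrt2-\kappa/5\ge\kappa/2$. By the Sherman--Morrison formula, the new operator is
\[
Q'=Q-\frac{Quu^\dagger Q}{1+u^\dagger Qu},\qquad\text{so}\qquad \Tr(\rho Q)-\Tr(\rho Q')\ge\frac{\norm{Qu}_\rho^2}{2}\ge\frac{\kappa^2}8 .
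\]
The potential $\Tr(\rho Q)$ starts at one and stays positive. Thus the list never reaches length $D$, and the algorithm stops with a $2\alpha$-dictionary.

In total there are $pN$ preparation and estimation runs, each of size $\poly(D)G$, and at most $DL$ calls to the finder. This gives the stated cost.
\end{proof}

\subsection{Parameter learning}

\begin{lemma}\label{lem:opt}
Let $\gamma\in(0,1)$, and let $\Phi$ be a list of $D$ vectors described in size $G$. With probability at least $5/6$, one can find a described vector $u$ with
\[
\norm u_\rho\ge\max_{y\in\E(\Phi)}\norm y_\rho-\gamma .
\]
The cost is $(p,pG,pG)$, where $p=\poly(D,1/\gamma)$.
\end{lemma}
\begin{proof}
Let $H=\id+\Phi^\dagger\Phi$ and $J=\Phi^\dagger\rho\Phi$, so that $0\preceq J\preceq H$ and $H\succeq\id$. Let $\mu$ be the maximum in the statement. Then
\[
\mu^2=\max_{\norm\beta=1}\frac{\beta^\dagger J\beta}{\beta^\dagger H\beta}.
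\]
We may assume that $\mu>\gamma$, since otherwise any output is correct.

Apply Fact~\ref{fact:circ}$(iii)$ to the vectors $(u_a+i^ku_b)/2$ for $k=0,1,2,3$. By polarization, we obtain Hermitian estimates of $H$ and $J$ with operator-norm error at most $\zeta=\gamma^2/32$. The ratio above lies in $[0,1]$ and its estimated denominator is at least $1/2$. Hence the estimates change it by at most $4\zeta$.

Compute a unit vector $\beta$ that maximizes the estimated ratio, and put $y=\Phi\beta$. Then
\[
\frac{\norm y_\rho^2}{1+\norm y^2}\ge\mu^2-8\zeta\ge(\mu-\gamma/2)^2 .
\]
It follows that $\norm y_\rho/\norm y\ge\mu-\gamma/2$ and that $\norm y\ge\norm y_\rho\ge\gamma/2$.

Since $\sum_j|\beta_j|\le\sqrt D$, the vector $y/\sqrt D$ is described in size $\poly(D)G$. Fact~\ref{fact:amp}, with $a=\gamma/(2\sqrt D)$, gives a described vector $u=zy/\norm y$ with $|z|\ge1-\gamma/2$. Then $\norm u_\rho\ge\mu-\gamma$.
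\end{proof}

\subsection{From pure inputs to mixed inputs}

The next lemma starts the recursion. Spectral filtering followed by a cloning step is used for a related purpose in~\cite{BHN26}.

\begin{lemma}\label{lem:leaf}
In a model family, every $\C_S$ has an $(\alpha,\alpha^3/(10\sqrt W))$-finder, where $W=W(\alpha^2/4)$. All three of its costs are $\poly(n,1/\alpha,W)$.
\end{lemma}
\begin{proof}
Let $\tau=\alpha^2$, and suppose that $v\in\C_S$ has $\braket{v|\rho|v}\ge\tau$. We first treat Facts~\ref{fact:filter} and~\ref{fact:purify} as exact.

The filtered operator $\sigma\preceq\rho$ has rank at most $r=\min\{2^{|S|},\lceil4/\tau\rceil\}\le5/\tau$. Eigenvalues below $\tau/2$ contribute at most $\tau/2$ to $\braket{v|\rho|v}$. Therefore $\Tr\sigma\ge\braket{v|\sigma|v}\ge\tau/2$.

Prepare $\poly(W/\tau)$ copies of $\bar\sigma=\sigma/\Tr\sigma$, purify them, and measure each purifying register in the standard basis. Condition on the purification. We then hold independent samples $(j,\psi_j)$, where $j\in[r]$ has probability $p_j$ and $\bar\sigma=\sum_jp_j\psi_j\psi_j^\dagger$. Since $\sum_jp_j|\braket{v|\psi_j}|^2\ge\tau/2$, some $j$ satisfies
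\[
p_j\ge\frac\tau{4r}\qquad\text{and}\qquad|\braket{v|\psi_j}|^2\ge\frac\tau4 .
\]
For each label that has enough samples, run the weak learner a constant number of times with threshold $\tau/4$. With probability at least $0.9$, some output $\phi$ has $|\braket{\phi|\psi_j}|^2\ge1/W$ for the label above. Then
\[
\braket{\phi|\rho|\phi}\ge\Tr\sigma\cdot\frac{p_j}W\ge\frac{\tau^3}{40W}.
\]
Estimate $\braket{\phi|\rho|\phi}$ for all outputs and return the best. With probability at least $0.8$ overall, its value is at least $\tau^3/(100W)$. Finally, an inverse-polynomial choice of $\zeta$ in the two facts changes the success probability by at most $0.1$.
\end{proof}

\subsection{Putting everything together}

Set $\eps_0=\eps/(4(12\xi)^\Delta)$ and $\eps_\ell=(12\xi)^\ell\eps_0$, so that $\eps_\Delta=\eps/4$. Each procedure below takes copies of a mixed state on $S$.

\begin{tcolorbox}
$\mathsf{Dict}(0,S)$: apply Lemma~\ref{lem:boost} to the finder of Lemma~\ref{lem:leaf}, with $\alpha=\eps_0/2$.

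\medskip
$\mathsf{Dict}(\ell,S)$ for $\ell\ge1$: apply Lemma~\ref{lem:boost} to $\mathsf{Find}(\ell,S)$, with $(\alpha,\theta)=(6\eps_{\ell-1},\eps_{\ell-1})$.

\medskip
$\mathsf{Find}(\ell,S)$:
\begin{enumerate}
\item For every $S'\in\Sc$ with $S'\subseteq S$, run $\mathsf{Dict}(\ell-1,S')$ on the marginal of the input on $S'$. Call the result $\Phi_{S'}$.
\item Let $\Phi$ be the concatenation of the lists $\Phi_{S_1}\otimes\cdots\otimes\Phi_{S_k}$, over all partitions of $S$ into at most four scopes.
\item Return the output of Lemma~\ref{lem:opt} on $\Phi$, with $\gamma=\eps_{\ell-1}$.
\end{enumerate}
Every use of Lemma~\ref{lem:boost} takes $\delta=1/(6m)$.
\end{tcolorbox}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.} We show by induction that, on every input, $\mathsf{Dict}(\ell,S)$ returns an $\eps_\ell$-dictionary for $\Hc_\ell(S)$ with probability at least $1-1/(6m)$. For $\ell=0$ this follows from Lemmas~\ref{lem:boost} and~\ref{lem:leaf}.

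Let $\ell\ge1$. Run $\mathsf{Find}(\ell,S)$ on a state $\sigma$, and suppose that some $v\in\mathcal P_\ell(S)$ has $\norm v_\sigma\ge6\eps_{\ell-1}$. With probability at least $5/6$, all the dictionaries in Step 1 are correct. Adding vectors to a list can only enlarge $\E$. So Claim~\ref{claim:prod} gives $y\in\E(\Phi)$ with
\[
\norm y_\sigma\ge6\eps_{\ell-1}-4\eps_{\ell-1}=2\eps_{\ell-1}.
\]
Step 3 then returns $u$ with $\norm u_\sigma\ge\eps_{\ell-1}$, with probability at least $5/6$. Thus $\mathsf{Find}(\ell,S)$ is a $(6\eps_{\ell-1},\eps_{\ell-1})$-finder for $\mathcal P_\ell(S)$.

Lemma~\ref{lem:boost} now yields a $12\eps_{\ell-1}$-dictionary for $\mathcal P_\ell(S)$. Let $Q$ be its operator. For $v=\sum_jc_jy_j\in\Hc_\ell(S)$ we have
\[
\norm{Qv}_\rho\le\sum_j|c_j|\,\norm{Qy_j}_\rho\le12\xi\eps_{\ell-1}=\eps_\ell ,
\]
which completes the induction.

The learner runs $\mathsf{Dict}(\Delta,[n])$ and then Lemma~\ref{lem:opt} with $\gamma=\eps/4$. Both succeed with probability at least $2/3$. In that case Claim~\ref{claim:prod} with $k=1$ gives $\norm u_\rho\ge\norm v_\rho-\eps/2$ for every $v\in\Hc_\Delta([n])$. Hence $\norm u_\rho^2\ge\norm v_\rho^2-\eps$.

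\emph{Complexity.} The partitions are listed once, in time $\poly(n,m)$. Let $(N_\ell,G_\ell,T_\ell)$ bound the cost of $\mathsf{Dict}(\ell,\cdot)$, and let $D_\ell$ bound the length of its output. The weak learners are called with threshold $\eps_0^2/16=\tau$. So $N_0,G_0,T_0$ and $D_0$ are $\poly(n,m,1/\eps_0,W(\tau))$.

For $\ell\ge1$, Lemma~\ref{lem:boost} gives $D_\ell\le\eps_0^{-4}$, \emph{whatever the value of} $D_{\ell-1}$. The list in Step 2 has length at most $4m^4D_{\ell-1}^4$. Lemmas~\ref{lem:boost} and~\ref{lem:opt} therefore give, for some $p_\ell=(mD_{\ell-1}/\eps_0)^{O(1)}$,
\[
N_\ell\le p_\ell N_{\ell-1},\qquad G_\ell\le p_\ell G_{\ell-1},\qquad T_\ell\le p_\ell\,(T_{\ell-1}+N_{\ell-1}G_{\ell-1}).
\]
Thus $T_\ell+N_\ell G_\ell$ grows by a factor of at most $2p_\ell^2$ at level $\ell$. Only $p_1$ depends on $W$, and $p_\ell=(m/\eps_0)^{O(1)}$ for $\ell\ge2$. The total time, including the last use of Lemma~\ref{lem:opt}, is $\poly(n,W(\tau))\,(m/\eps_0)^{O(\Delta)}$. Substituting $\eps_0$ proves the theorem.
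\end{proof}

\section{Utility of the decomposition: circuits of arbitrary depth}

A \emph{sum--product circuit} is a finite set of gates, where each gate $g$ has a scope $S_g\in\Sc$ and a vector $v_g$ on that scope. At a \emph{leaf}, $v_g$ is a scalar multiple of a state in $\C_{S_g}$. Every other gate has a finite set $R(g)$ of \emph{rules}. A rule $r$ has a weight $w_r\in\mathbb C$ and two or three children whose scopes partition $S_g$, and
\[
v_g=\sum_{r\in R(g)}w_rv_r,\qquad v_r=\bigotimes_{c\in r}v_c .
\]
One gate, with scope $[n]$, is the output. We write $v_{r\setminus c}$ for the product over the children of $r$ other than $c$.

A \emph{path} from $g$ to $h$ is a sequence $g=g_0,r_1,g_1,\dots,r_k,g_k=h$ in which $r_i\in R(g_{i-1})$ and $g_i$ is a child of $r_i$. For $S_h\subseteq S_g$, the \emph{context} of $h$ in $g$ is the following vector on $S_g\setminus S_h$:
\[
\partial_{g,h}=\sum_{\text{paths from }g\text{ to }h}\ \bigotimes_{i=1}^kw_{r_i}v_{r_i\setminus g_i}.
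\]
If $S_g=S_h$, this is the scalar $1$ when $g=h$ and $0$ otherwise. For $g\ne h$, separating the first step of the path gives
\begin{equation}\label{eq:ctxrec}
\partial_{g,h}=\sum_{r\in R(g)}\ \sum_{c\in r:\,S_h\subseteq S_c}w_r\,\partial_{c,h}\otimes v_{r\setminus c},
\end{equation}
where the inner sum has at most one term.

\begin{definition}\label{def:circuit}
A sum--product circuit is \emph{$M$-bounded} if it has at most $M$ gates, $\sum_r|w_r|\le M$, all gate vectors and contexts have norm at most $M$, and the output has norm at least $1/M$. The state that it computes is the normalized output.
\end{definition}

Let $\Sc'$ consist of the sets in $\Sc$ and the differences $S\setminus S'$ with $S'\subsetneq S$ in $\Sc$. Then $|\Sc'|\le m^2$. We give the new scopes empty model classes.

\begin{lemma}\label{lem:depth}
The state computed by an $M$-bounded circuit lies in $\Hc_\Delta([n])$ for the scope family $\Sc'$, with $\xi=2M^4$ and $\Delta=2\lceil\log_2n\rceil+2$.
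\end{lemma}
\begin{proof}
We use two identities.

\emph{Gates.} Let $t=|S_g|$, and call a gate $h$ \emph{large} if $S_h\subseteq S_g$ and $|S_h|>t/2$. A rule has at most one large child. Expand $v_g$, and keep expanding the large child in each term. This ends at a large leaf or at a rule with no large child. Every path from $g$ to a large gate passes only through large gates, so
\begin{equation}\label{eq:gate}
v_g=\sum_{\text{large leaves }h}\partial_{g,h}\otimes v_h\ +\sum_{\text{large }h}\ \sum_{\substack{r\in R(h)\\ \text{no large child}}}w_r\,\partial_{g,h}\otimes v_r .
\end{equation}
Every factor here is either a leaf or lives on at most $t/2$ qubits.

\emph{Contexts.} Let $t=|S_g\setminus S_h|\ge1$. Every path from $g$ to $h$ has exactly one step $(a,r,c)$ with $|S_a\setminus S_h|>t/2\ge|S_c\setminus S_h|$. Grouping the paths by this step gives
\begin{equation}\label{eq:ctx}
\partial_{g,h}=\sum_{(a,r,c)}w_r\,\partial_{g,a}\otimes v_{r\setminus c}\otimes\partial_{c,h}.
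\end{equation}
The two contexts on the right live on at most $t/2$ qubits each. The gates in $v_{r\setminus c}$ live on at most $t$ qubits.

In both identities, a term has at most four factors and each rule occurs at most once. Contexts with empty scope equal $0$ or $1$ and can be dropped. Divide every other gate vector and context by $M$, so that all have norm at most one. The coefficients in each identity then have total absolute value at most $M^3\sum_r|w_r|+M^2\le\xi$.

We claim that rescaled gates on at most $2^k$ qubits lie in level $2k+1$, and that rescaled contexts on at most $2^k$ qubits lie in level $2k+2$. The levels are nested, since products with one factor are allowed. Every rescaled leaf lies in level $1$, and a gate on one qubit is a leaf or zero. This proves the claim for gates when $k=0$. Eq.~\eqref{eq:ctx} gives the claim for contexts at $k$ from the claim for gates at $k$ and for smaller contexts. Eq.~\eqref{eq:gate} gives the claim for gates at $k+1$ from both claims at $k$.

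Finally, the normalized output is at most $M^2\le\xi$ times the rescaled output. This takes one more level.
\end{proof}

Theorem~\ref{thm:circuits} follows by applying Theorem~\ref{thm:main} with these parameters. The learner needs only $\Sc$, $M$ and the weak learners. The circuit appears only in the analysis.

\section{Applications}

In the two learning applications, $\Sc$ is the family of intervals. The class $\C_S$ consists of all one-qubit states when $|S|=1$ and is empty otherwise. Thus $W=O(1)$, and $m$ is at most the square of the number of qubits.

\subsection{Learning states emitted with one stack}

A quantum stack over an alphabet $\Gamma$ has an orthonormal basis $\{\ket w:w\in\Gamma^*\}$, where $\ket\emptyset$ is the empty stack. Let $\push_\gamma\ket w=\ket{w\gamma}$ and $\pop_\gamma=\push_\gamma^\dagger$.

\begin{definition}\label{def:stack}
A \emph{one-stack source of size $s$} has a control space $\mathbb C^d$, an alphabet $\Gamma$ and steps $V_1,\dots,V_T$, where $d,|\Gamma|,T\le s$. Each step has the form
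\[
V_t=A_t\otimes\id+\sum_{\gamma\in\Gamma}B_{t,\gamma}\otimes\push_\gamma+\sum_{\gamma\in\Gamma}C_{t,\gamma}\otimes\pop_\gamma,\qquad\norm{V_t}\le1 .
\]
In $n$ of the steps, the matrices $A_t,B_{t,\gamma},C_{t,\gamma}$ map $\mathbb C^d$ to $\mathbb C^2\otimes\mathbb C^d$, and the new factor is the next output qubit. The other steps are \emph{silent}, and their matrices map $\mathbb C^d$ to itself. For two designated basis states $q_0,q_f$ of the control, the $n$-qubit vector
\[
v=\bra{q_f,\emptyset}V_T\cdots V_1\ket{q_0,\emptyset}
\]
must satisfy $\norm v^2\ge1/s$. The source \emph{emits} the state $v/\norm v$.
\end{definition}

For example, a step may apply any unitary to the control, or emit one of the control qubits. It may also push a control qubit, pop into a blank control qubit, or do nothing, with the choice made coherently by the rest of the control. Without the stack we recover MPS of bond dimension $d$.

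\begin{proof}[Proof of Theorem~\ref{thm:stack}]
\emph{Normal form.} Insert identity steps so that there are $N-1$ steps, where $N=(n+1)s$, and the $j$th qubit is emitted at step $js$. Let every silent step emit $\ket0$.

Add a new symbol $\bot$ that none of these steps pushes or pops. This preserves $\norm{V_t}\le1$, because the enlarged stack space is a direct sum of invariant copies of the old one. Start with the stack $\ket\bot$, and add a last step $V_N=\ket0\otimes\id\otimes\pop_\bot$.

The output is now $v$ with qubits $\ket0$ inserted at positions that depend only on $n$ and $s$. The learner inserts the same qubits into its copies of $\rho$, and at the end treats them as ancillas of the hypothesis. Neither operation changes the relevant fidelities. It therefore suffices to give an $s^{O(1)}$-bounded circuit for the padded vector.

\emph{The circuit.} We use the usual translation of a pushdown automaton into a grammar (see~\cite{MC00}). Let $\Pi$ project onto the nonempty stacks, and put
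\[
E_{i,j}=(V_j\Pi)\cdots(V_{i+1}\Pi),\qquad E_{i,i}=\id .
\]
Each $E_{i,j}$ is a contraction that emits the qubits in $(i,j]$. For $0\le i<j\le N$, control basis states $p,q$ and a symbol $\gamma$, create a \emph{main gate} $(i,j,p,\gamma,q)$. Its scope is $(i,j]$ and its vector is
\[
v_{(i,j,p,\gamma,q)}=\bra{q,\emptyset}E_{i,j}\ket{p,\gamma}.
\]
This vector has norm at most one. It sums over the runs that start with the single symbol $\gamma$ and first empty the stack at step $j$. The output gate is $(0,N,q_0,\bot,q_f)$.

Main gates with $j=i+1$ are leaves. We also use the one-qubit leaves $a_t(p,e)=\bra eA_t\ket p$ and $b_t(p,\eta,e)=\bra eB_{t,\eta}\ket p$. They are matrix elements of $V_t$, so they have norm at most one.

If $j\ge i+2$, the first move cannot be a pop. Either it leaves the stack alone, or it pushes a symbol $\eta$ that is removed at some step $k$ with $i+1<k<j$. Until then the run does not touch $\gamma$. Hence
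\begin{equation}\label{eq:rules}
\begin{split}
v_{(i,j,p,\gamma,q)}={}&\sum_ea_{i+1}(p,e)\otimes v_{(i+1,j,e,\gamma,q)}\\
&+\sum_{e,\eta,k,f}b_{i+1}(p,\eta,e)\otimes v_{(i+1,k,e,\eta,f)}\otimes v_{(k,j,f,\gamma,q)} .
\end{split}
\end{equation}
These are the rules, and all have weight one. There are $s^{O(1)}$ gates and rules.

\emph{The contexts.} Let $g=(i,j,p,\gamma,q)$ and $h=(i',j',p',\gamma',q')$, where $i\le i'<j'\le j$. We claim that
\begin{equation}\label{eq:skip}
\partial_{g,h}=\bra{q,\emptyset}E_{j',j}\,\big(\ket{q'}\!\bra{p'}\otimes\pop_{\gamma'}\big)\,E_{i,i'}\ket{p,\gamma}.
\end{equation}
The right side runs the source, but replaces the steps in $(i',j']$ by a single pop. We prove the claim by induction on $j-i$.

Suppose first that $i'=i$. The inserted operator gives zero unless $(p',\gamma')=(p,\gamma)$, and then it empties the stack. Since $\Pi\ket\emptyset=0$, the right side is $1$ if $g=h$ and $0$ otherwise. The same holds for the left side, because every main gate strictly below $g$ starts after $i$.

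Now suppose that $i'>i$, and expand the first move on the right side. A pop contributes zero. A move that leaves the stack alone contributes, by induction,
\[
\sum_ea_{i+1}(p,e)\otimes\partial_{(i+1,j,e,\gamma,q),h}.
\]
If the move pushes $\eta$, group the runs by the time $k$ at which this symbol is removed and by the control state $f$ at that time. The inserted pop counts as occurring at time $j'$, so either $k\le i'$ or $k\ge j'$. By induction, the two cases contribute $b_{i+1}(p,\eta,e)$ tensored with, respectively,
\[
v_{(i+1,k,e,\eta,f)}\otimes\partial_{(k,j,f,\gamma,q),h}\qquad\text{and}\qquad\partial_{(i+1,k,e,\eta,f),h}\otimes v_{(k,j,f,\gamma,q)} .
\]
These are exactly the terms of Eq.~\eqref{eq:ctxrec} for the rules~\eqref{eq:rules}. This proves Eq.~\eqref{eq:skip}.

Every operator in Eq.~\eqref{eq:skip} is a contraction, so $\norm{\partial_{g,h}}\le1$ for main gates. If $h$ is one of the leaves $a_t$ or $b_t$ and $g\ne h$, group the paths by their last rule. Each group is a context between main gates, tensored with vectors of norm at most one. So $\norm{\partial_{g,h}}$ is at most the number of rules.

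Finally, the output has norm at least $s^{-1/2}$. The circuit is therefore $s^{O(1)}$-bounded, and Theorem~\ref{thm:circuits} on $N\le2s^2$ qubits gives the result.
\end{proof}

\subsection{Learning states of context-free grammars}

\begin{proof}[Proof of Theorem~\ref{thm:cfg}]
Create a gate $(X,i,j)$ with scope $(i,j]$ for every nonterminal $X$ and all $0\le i<j\le n$. If $j=i+1$, it is the leaf $\sum_aw(X\to a)\ket a$. Otherwise it has a rule with children $(Y,i,k)$ and $(Z,k,j)$ for each production $X\to YZ$ and each $i<k<j$, with the weight of that production. Delete all rules of weight zero. Then delete all gates and rules that occur in no parse tree of nonzero weight for a word of length $n$. This does not change the output.

Let primes denote the circuit in which every weight and leaf entry is replaced by its absolute value. We have $|v_g|=v'_g\ne0$ entrywise. This is clear in case $(a)$. In case $(b)$, two derivations of one substring from a remaining gate would extend to two parse trees of one word. So each entry of $v_g$ has at most one nonzero term.

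All terms in the primed circuit are nonnegative. Hence, entrywise,
\[
|w_r|\,v'_r\le v'_g\quad\text{for }r\in R(g),\qquad\qquad|\partial_{g,h}|\otimes v'_h\le\partial'_{g,h}\otimes v'_h\le v'_g .
\]
The last inequality follows by induction from Eq.~\eqref{eq:ctxrec}.

Now rescale every gate to have norm one. The new weights are $w_r\norm{v_r}/\norm{v_g}$, and the new contexts are $\partial_{g,h}\norm{v_h}/\norm{v_g}$. By the inequalities above, all of them have norm at most one. The circuit is thus $O(sn^3)$-bounded, and Theorem~\ref{thm:circuits} applies.
\end{proof}

Taking all weights equal to one gives the uniform superposition over the length-$n$ words of an unambiguous language. Taking square roots of probabilities gives $\sum_x\sqrt{p(x)}\ket x$, where $p$ is the distribution of an unambiguous probabilistic grammar conditioned on length $n$. Larger alphabets are handled by writing each letter as a block of bits.

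\subsection{Lower bounds}

We first show that one layer of superposition over the usual classes does not reach one-stack states. Below, a tree tensor network has the qubits at the leaves of an arbitrary tree of maximum degree three. This includes MPS in every order of the qubits.

\begin{proposition}\label{prop:sep}
For every sufficiently large even $b$, there is a state $\Psi$ on $n=\Theta(b^2)$ qubits with the following properties. It is emitted without postselection by a one-stack source of size $O(n)$. Its overlap with every stabilizer state, and with every tree tensor network state of bond dimension at most $2^{b/48}$, is $2^{-\Omega(b)}$. Consequently, every vector that has overlap at least $1/2$ with $\Psi$ has extent $2^{\Omega(\sqrt n)}$ with respect to the union of these classes.
\end{proposition}
\begin{proof}
For odd $c\in\{0,\dots,b-1\}$, let $\ket{M_c}$ be the $b$-qubit state with an EPR pair on every pair of positions $\{x,y\}$ such that $x+y\equiv c\pmod b$. Put
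\[
\ket\phi=\sqrt{2/b}\sum_{c\text{ odd}}\ket{M_c}\ket c,\qquad\ket T=\frac{\ket0+e^{i\pi/4}\ket1}{\sqrt2},\qquad\Psi=\ket\phi^{\otimes b}\otimes\ket T^{\otimes b}.
\]
The pairs of $M_c$ form two nested families, one on $[0,c]$ and one on $[c+1,b-1]$. A source can therefore hold $c$ in superposition, push half of an EPR pair at each left endpoint, pop it at the right endpoint, and finally emit $c$. Its control has dimension $O(b)$.

A marginal of a stabilizer state is a mixture of stabilizer states. So the stabilizer fidelity of $\Psi$ is at most that of $\ket T^{\otimes b}$, which is $\cos^{2b}(\pi/8)$~\cite{BBC19}.

Now let $\chi$ be a tree tensor network state of bond dimension $r\le2^{b/48}$. For each copy of $\phi$, choose an edge of the tree that has at least a third of the $b/2$ even positions of that copy on each side. This edge separates at least a third of the even--odd pairs of that copy.

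Delete the chosen edges and color the components independently at random with two colors. Each separated pair gets different colors with probability $1/2$. So we can fix a coloring in which at least a sixth of all even--odd pairs within copies get different colors. Across this bipartition, $\chi$ has Schmidt rank at most $r^b$.

Write $\Psi=(b/2)^{-b/2}\sum_{\vec c}\Psi_{\vec c}$, where $\vec c$ lists the $b$ labels and the $\Psi_{\vec c}$ are orthonormal. Let $Y(\vec c)$ count the EPR pairs of $\Psi_{\vec c}$ that cross the bipartition. Every even--odd pair belongs to exactly one $M_c$, so $\mathbb E\,Y\ge b^2/12$ for uniform $\vec c$. The $b$ copies contribute independent terms in $[0,b/2]$. Hoeffding's inequality gives $\Pr[Y\le b^2/24]\le e^{-b/72}$, so these terms of $\Psi$ have total norm at most $e^{-b/144}$.

Each other $\Psi_{\vec c}$ has $2^{Y}$ equal Schmidt coefficients. Its overlap with $\chi$ is therefore at most $(r^b2^{-Y})^{1/2}\le2^{-b^2/96}$. Altogether,
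\[
|\braket{\chi|\Psi}|\le e^{-b/144}+(b/2)^{b/2}\,2^{-b^2/96}=2^{-\Omega(b)} .
\]
The bound on the extent follows from the triangle inequality.
\end{proof}

Finally, we record two limits on our theorems. Both use a standard fact: a guess made from $N$ copies of a Haar-random state in dimension $D$ has expected fidelity at most $(N+1)/(N+D)$ with that state~\cite{BM99}.

\begin{proposition}\label{prop:lower}
\begin{enumerate}[$(i)$]
\item Let $\Sc=\{[n]\}$, let $\C_{[n]}$ be the computational basis, and let $D=\lfloor\xi^2\rfloor^\Delta$ with $4\le D\le2^n$. Learning the states in $\Hc_\Delta([n])$ to fidelity $0.9$ requires $\Omega(D)$ copies.
\item Assume that there are $n$-qubit pseudorandom states~\cite{JLS18}, prepared by polynomial-size unitary circuits with clean ancillas, that are secure against time $2^{n^c}$ for some $c>0$. Consider sources with two stacks, where each step acts on one of them. Their outputs cannot be learned to fidelity $0.9$ in time quasipolynomial in the size of the source.
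\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$ Let $k=\lfloor\xi^2\rfloor$. A unit vector supported on $k^\ell$ basis states is a combination of $k$ unit vectors with disjoint supports of size $k^{\ell-1}$. The coefficients have total absolute value at most $\sqrt k\le\xi$. By induction, $\Hc_\Delta([n])$ contains all states of a $D$-dimensional subspace. A learner then gives $(N+1)/(N+D)\ge0.6$, so $N=\Omega(D)$.

$(ii)$ Two stacks form a tape: the head moves by popping from one stack and pushing onto the other. A two-stack source of polynomial size can therefore run any polynomial-size circuit, emit its output, and pop the clean ancillas. In particular, it can emit the pseudorandom states.

Given a learner, run it and test its hypothesis on one more copy, as in Fact~\ref{fact:circ}$(iii)$. A pseudorandom state passes with probability at least $0.6$. A Haar-random state passes with probability at most $(N+1)/2^n=o(1)$. This contradicts the assumed security.
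\end{proof}

\end{document}
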